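\documentclass[12pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.01in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Maximal Correlation of Nearly Critical Hawkes Processes\\ with Common Event Times}
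\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common event times can correlate two linear Hawkes processes while each keeps its own intensity in the joint filtration. We ask how much correlation can be created in this way. For bounded subcritical kernels, the largest long-run correlation $\rho^*$ is attained by driving both processes with one Poisson measure. Suppose that the processes have the same baseline, the same branching ratio $m$, and two distinct kernel shapes with tails of order $t^{-\alpha}$, where $1/2<\alpha<1$. For $m$ close to one we determine $1-\rho^*$ up to constant factors, for every baseline. In the scaling that leads to rough volatility, $\rho^*$ stays away from one as $m\uparrow1$, even if the two processes have the same scaling limit. Our lower bound on the limiting gap does not depend on how close the two shapes are. In contrast, $\rho^*\to1$ for a fixed baseline and two shapes with the same finite mean. In the rough scaling we also find the critical exponent for the fraction of the Poisson measure that must be resampled to open such a gap.

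\medskip\noindent
{\small\textbf{Mathematics Subject Classification (2020):} 60G55, 60E15, 60H20.}
\end{abstract}

\tableofcontents

\section{Introduction}

In the multivariate processes of Hawkes \cite{Haw}, the coordinates become dependent by exciting one another. Bielecki, Jakubowski and Niew\k{e}g\l owski \cite{BJN} added a second mechanism. In their generalized multivariate Hawkes processes, several coordinates may have an event at the same time. One can therefore prescribe the Hawkes intensity of each coordinate and still choose the dependence between the coordinates. This belongs to the theory of structured dependence \cite{BJNbook}, which aims to do for processes what copulae do for random vectors. Borrowing the language of that theory, we call a joint model with prescribed Hawkes intensities a \emph{Hawkes structure}.

A basic question in any theory of copulae is that of the Fr\'echet bounds: how strong can the dependence be, given the margins? We study it here through the largest long-run correlation $\rho^*$ that a Hawkes structure can produce. When the two processes have the same mean rate, $\rho^*$ is also the largest fraction of events that they can share.

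We are mainly interested in nearly critical processes. Give both processes the baseline $\mu$, and give them the kernels $mg_1$ and $mg_2$, where $g_1,g_2$ are probability densities and $m$ is close to one. Jaisson and Rosenbaum showed that the scaling limits forget almost everything about $g_i$. If $g_i$ has a finite mean, only that mean survives, and the limit is a Cox--Ingersoll--Ross (CIR) process \cite{JR15}. If the tail of $g_i$ is asymptotic to $At^{-\alpha}$ with $1/2<\alpha<1$, only $\alpha$ and $A$ survive, and the limit is a rough CIR process \cite{JR16,HXZ}. One would expect that two processes with the same limit can be made almost perfectly correlated. We show that this is true in the first case and false in the second.

Our main result, Theorem \ref{thm:main}, concerns bounded densities $g_1\ne g_2$ with tails of order $t^{-\alpha}$, $1/2<\alpha<1$. It says that for $m$ close enough to one, and for every $\mu>0$,
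\begin{equation}\label{eq:intro}
1-\rho^*\asymp\min\Big\{1,\ \frac{(1-m)^{-(2\alpha-1)/\alpha}}{\Lambda}+\frac{\|\psi_1-\psi_2\|_2}{\sqrt\Lambda}\Big\}.
\end{equation}
Here $\Lambda=\mu/(1-m)$ is the mean rate and $\psi_i$ is the resolvent of $mg_i$. The second term of the sum measures the difference between the kernels. The first term does not involve that difference at all, although $\rho^*=1$ when $g_1=g_2$. In the scaling of \cite{JR16} the first term is constant. Thus any fixed microscopic difference between two such kernels forces a macroscopic difference between the processes, in every Hawkes structure.

The closest earlier work is of three kinds. First, the optimal structure turns out to be the Poisson embedding of Br\'emaud and Massouli\'e \cite{BM}. Its optimality is a point process analogue of the optimality of the synchronous coupling among bicausal couplings of scalar diffusions \cite{BKR}. Second, Coutin, Massat and R\'eveillac \cite{CMR} used this embedding to obtain rates of convergence to the CIR process for smooth light-tailed kernels. Our result for kernels with a finite mean is in the same spirit, and we include it for contrast. Dependence between heavy-tailed nearly critical processes that comes from cross-excitation, rather than from common events, is studied in \cite{ElK}.

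Third, the mechanism behind \eqref{eq:intro} is related to the failure of the Yamada--Watanabe theorem \cite{YW} for equations with singular kernels. Mueller, Mytnik and Perkins \cite{MMP} proved such a failure for the stochastic heat equation. For Volterra equations, Mytnik and Salisbury \cite{MS} proved pathwise uniqueness above a H\"older threshold that exceeds $1/2$. Pathwise non-uniqueness for the rough CIR and rough Heston equations was recently proved by Huber \cite{Hub} and by Neuman \cite{Neu}; see also \cite{XZ,Ker}. These results exhibit \emph{some} pair of distinct solutions driven by the same noise. They do not bound $\rho^*$, since two equal solutions always form an admissible pair as well. We need a quantitative estimate for \emph{every} structure with the given margins. We prove it directly for the point processes, without using scaling limits or non-uniqueness theorems.

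We treat two linear, unmarked, subcritical processes. As in \cite{BJN}, they start at time zero with no past. We do not prove that $\rho^*$ converges as $m\uparrow1$ in the heavy-tailed case, and \eqref{eq:intro} is not claimed for $\alpha=1/2$ or $\alpha=1$.

Section \ref{sec:structures} defines Hawkes structures and finds an optimal one. Section \ref{sec:results} states the results for heavy tails, and Section \ref{sec:constr} proves them by a multiscale construction. Section \ref{sec:markov} treats kernels with a finite mean. Section \ref{sec:app} describes two applications. The Appendix contains estimates for the resolvent.

\section{Hawkes structures}\label{sec:structures}

\subsection{Definition}

For $i=1,2$, let $\mu_i>0$ and let $h_i:[0,\infty)\to[0,\infty)$ be a bounded Borel function with $m_i:=\int h_i<1$. We call $(\mu_i,h_i)$ a \emph{margin}, and we put
\[
\Lambda_i=\frac{\mu_i}{1-m_i},\qquad \psi_i=\sum_{n\ge1}h_i^{*n},\qquad \Psi_i(t)=\int_0^t\psi_i(s)\,ds .
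\]
The resolvent $\psi_i$ is bounded, and $1+\Psi_i(\infty)=1/(1-m_i)$. A hat denotes the Laplace transform, so that $\wh\psi_i=\wh h_i/(1-\wh h_i)$. We write $\|\cdot\|_p$ for norms of functions of time, and $\|\cdot\|_{L^p}$ for norms of random variables.

\begin{definition}\label{def:structure}
A \emph{Hawkes structure} for the margins $(\mu_1,h_1)$ and $(\mu_2,h_2)$ is a pair of counting processes $N^1,N^2$, adapted to one filtration $\bF$ that satisfies the usual conditions, such that $N^i$ has the $\bF$-intensity
\[
\lambda^i_t=\mu_i+\int_{(0,t)}h_i(t-s)\,dN^i_s,\qquad i=1,2 .
\]
\end{definition}

The process $\bar N^c=[N^1,N^2]$ counts the common events, and $\bar N^i=N^i-\bar N^c$ counts the idiosyncratic events of $N^i$. The compensator of $\bar N^c$ is dominated by those of $N^1$ and $N^2$. Hence it has a predictable density $\lambda^c\le\lambda^1\wedge\lambda^2$. The three processes $\bar N^e$, $e\in\{1,2,c\}$, have no common jumps, and their intensities are $\bar\lambda^i=\lambda^i-\lambda^c$ and $\bar\lambda^c=\lambda^c$. We denote the compensated versions of $N^i$ and $\bar N^e$ by $M^i$ and $\bar M^e$, and we set
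\[
D=\lambda^1-\lambda^2,\qquad Q=\bar\lambda^1+\bar\lambda^2\ge|D| .
\]
Thus $Q$ is the intensity of the events that are not shared.

In its own filtration, a Hawkes structure is a generalized bivariate Hawkes process in the sense of \cite{BJN}, with prescribed marginal kernels. As there, the joint kernel may be random: $\lambda^c$ may depend on the past in any predictable way.

We will use the standard representations (see \cite{BDHM} and \cite[Proposition 2.1]{JR15})
\begin{equation}\label{eq:rep}
\begin{aligned}
\lambda^i_t&=\mu_i(1+\Psi_i(t))+\int_{(0,t)}\psi_i(t-s)\,dM^i_s,\\
N^i_t-\bE N^i_t&=\int_{(0,t]}(1+\Psi_i(t-s))\,dM^i_s .
\end{aligned}
\end{equation}
They give
\begin{equation}\label{eq:moments}
\bE\lambda^i_t\uparrow\Lambda_i,\qquad \bE(\lambda^i_t)^2\le\Lambda_i\big(\Lambda_i+\|\psi_i\|_2^2\big).
\end{equation}
For a bounded integrable $f$, they also show that $f*dN^i=f*\bE\lambda^i+(f+f*\psi_i)*dM^i$. If $\int f=0$, Plancherel's theorem therefore yields
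\begin{equation}\label{eq:filter}
\limsup_{t\to\infty}\bE\Big(\int_{(0,t)}f(t-s)\,dN^i_s\Big)^2\le\frac{\Lambda_i}{2\pi}\int_\bR\frac{|\wh f(\mathrm i\omega)|^2}{|1-\wh h_i(\mathrm i\omega)|^2}\,d\omega .
\end{equation}
The predictable covariation of $M^1$ and $M^2$ has density $\lambda^c$, so
\begin{equation}\label{eq:cov}
\Cov(N^1_t,N^2_t)=\int_0^t(1+\Psi_1(t-s))(1+\Psi_2(t-s))\,\bE\lambda^c_s\,ds .
\end{equation}
Together with the analogous formula for the variances, this gives
\begin{equation}\label{eq:corr}
\Corr(N^1_t,N^2_t)=\frac{\bE\bar N^c_t}{t\sqrt{\Lambda_1\Lambda_2}}+o(1),\qquad t\to\infty .
\end{equation}

\begin{definition}
The \emph{maximal correlation} of two margins is
\[
\rho^*=\sup\ \limsup_{t\to\infty}\Corr(N^1_t,N^2_t),
\]
where the supremum is over all Hawkes structures for these margins. We also put
\[
d^*=\Lambda_1+\Lambda_2-2\rho^*\sqrt{\Lambda_1\Lambda_2}.
\]
\end{definition}

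By \eqref{eq:corr}, $d^*$ is the smallest possible long-run rate of unshared events. If $\Lambda_1=\Lambda_2=\Lambda$, then $d^*=2\Lambda(1-\rho^*)$.

\subsection{Existence of an optimal structure}

Let $\varepsilon\in[0,1]$. Take independent Poisson measures $\Pi_0,\Pi_1,\Pi_2$ on $(0,\infty)^2$ with constant intensities $1-\varepsilon$, $\varepsilon$ and $\varepsilon$, and solve
\[
N^i_t=\int_{(0,t]\times(0,\infty)}\1_{\{z\le\lambda^i_s\}}\,(\Pi_0+\Pi_i)(ds,dz),\qquad i=1,2 .
\]
The solution is built one event at a time, and it does not explode because $h_i$ is bounded. We call this structure the \emph{$\varepsilon$-embedding}. It has $\lambda^c=(1-\varepsilon)(\lambda^1\wedge\lambda^2)$. The measure that drives $N^2$ is obtained from the one that drives $N^1$ by resampling a fraction $\varepsilon$ of the points. For $\varepsilon=0$ we have the \emph{Poisson embedding} of \cite{BM}, for which $Q=|D|$.

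Since $h_i\ge0$, induction over the events shows that the construction is monotone. If we add events to the past and keep the future Poisson points, then all later intensities can only increase. Erasing the events in $(0,u]$ shows that $\bE\lambda^c_t\le\bE\lambda^c_{t+u}$. By \eqref{eq:corr}, the long-run correlation of the $\varepsilon$-embedding exists. We denote it by $\rho_\varepsilon$, and we have
\begin{equation}\label{eq:rhoeps}
\bE\lambda^c_t\uparrow\rho_\varepsilon\sqrt{\Lambda_1\Lambda_2}.
\end{equation}

The Poisson embedding shares as many events as it can at each instant. The next result says that nothing is gained by sharing fewer events now in order to share more later.

\begin{proposition}\label{prop:opt}
For every $t$, the Poisson embedding maximizes $\bE\lambda^c_t$ among all Hawkes structures. Consequently $\rho^*=\rho_0$, and every structure satisfies $\bE\lambda^c_t\le\rho^*\sqrt{\Lambda_1\Lambda_2}$.
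\end{proposition}

\begin{proof}
Fix $t$. For $s\le t$, let $\omega=(\omega^1,\omega^2)$ be a pair of finite histories on $(0,s]$. Continue both after time $s$ by the Poisson embedding, and let $Y^i(s,\omega^i)$ be the resulting value of $\lambda^i_t$. Put
\[
V(s,\omega)=\bE\big[Y^1(s,\omega^1)\wedge Y^2(s,\omega^2)\big].
\]
Let $\nabla_eV$ be the increment of $V$ when an event of type $e\in\{1,2,c\}$ is added at time $s$. Adding an event to $\omega^i$ cannot decrease $Y^i$, and it raises $\bE Y^i$ by $\psi_i(t-s)$. So these increments are bounded. For $x\le x'$ and $y\le y'$ we have $x'\wedge y'+x\wedge y\ge x'\wedge y+x\wedge y'$. It follows that
\[
\nabla_cV-\nabla_1V-\nabla_2V\ge0 .
\]
Conditioning on the first event after $s$ shows that, for fixed $\omega$, the function $V(\cdot,\omega)$ is absolutely continuous after the last event of $\omega$, with
\[
-\partial_sV=\lambda^1_s\nabla_1V+\lambda^2_s\nabla_2V+(\lambda^1_s\wedge\lambda^2_s)(\nabla_cV-\nabla_1V-\nabla_2V).
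\]
Now evaluate $V$ along the history of an arbitrary structure. We obtain a martingale plus the time integral of
\[
(\lambda^c_s-\lambda^1_s\wedge\lambda^2_s)(\nabla_cV-\nabla_1V-\nabla_2V)\le0 .
\]
Hence $\bE\lambda^c_t\le\bE(\lambda^1_t\wedge\lambda^2_t)\le V(0,\varnothing)$, and the last number is the value of $\bE\lambda^c_t$ in the Poisson embedding. The other claims follow from \eqref{eq:corr} and \eqref{eq:rhoeps}.
\end{proof}

\begin{remark}
By \eqref{eq:cov}, no structure has negative correlation. Tossing a biased coin at time zero to choose between $\varepsilon=0$ and $\varepsilon=1$ shows that the attainable long-run correlations form exactly the interval $[0,\rho^*]$.
\end{remark}

\section{Maximal correlation of heavy-tailed Hawkes processes}\label{sec:results}

\subsection{Main results}

Fix $\alpha\in(1/2,1)$ and $K\ge1$.

\begin{definition}
The class $\cG(\alpha,K)$ consists of the probability densities $g$ on $[0,\infty)$ such that $g\le K$ and
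\[
K^{-1}(1+t)^{-\alpha}\le\int_t^\infty g(s)\,ds\le K(1+t)^{-\alpha},\qquad t\ge0 .
\]
Densities that agree almost everywhere are identified.
\end{definition}

For $m\in[1/2,1)$ and $\mu>0$ we write
\[
\Lambda=\frac{\mu}{1-m},\qquad T=(1-m)^{-1/\alpha},\qquad S=T^{2\alpha-1}.
\]
The number $T$ is the macroscopic time scale. By the \emph{rough scaling} we mean the regime of \cite{JR16}, in which $m\uparrow1$ and $\Lambda=aS$ for a fixed $a>0$. Equivalently, $\mu=aT^{\alpha-1}$.

\begin{theorem}\label{thm:main}
There are $c,C\in(0,\infty)$, depending only on $\alpha$ and $K$, with the following property. For any distinct $g_1,g_2\in\cG(\alpha,K)$ there is $m_0\in[1/2,1)$ such that, for all $m\in[m_0,1)$ and all $\mu>0$, the margins $(\mu,mg_1)$ and $(\mu,mg_2)$ satisfy
\begin{equation}\label{eq:main}
cU\le1-\rho^*\le CU,\qquad U=\min\Big\{1,\ \frac S\Lambda+\frac{\|\psi_1-\psi_2\|_2}{\sqrt\Lambda}\Big\}.
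\end{equation}
Moreover, every Hawkes structure for these margins satisfies
\begin{equation}\label{eq:finite}
\Corr(N^1_t,N^2_t)\le\rho^*+C(T/t)^\alpha,\qquad t>0 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:gap}
Let $g_1,g_2\in\cG(\alpha,K)$ be distinct, and suppose that $t^\alpha\int_t^\infty g_i\to A$ as $t\to\infty$, with the same $A$ for $i=1,2$. Then, in the rough scaling,
\[
\frac{c}{1+a}\le\liminf_{m\uparrow1}(1-\rho^*)\le\limsup_{m\uparrow1}(1-\rho^*)\le\frac{C}{1+a},
\]
where $c,C\in(0,\infty)$ depend only on $\alpha$ and $K$.
\end{corollary}

By \eqref{eq:finite}, this gap is already present when $t$ is a large fixed multiple of $T$. It is thus visible on the time scale of the rough limit.

The next theorem lets the perturbation shrink as $m\uparrow1$. Part (i) perturbs the kernel and part (ii) perturbs the noise.

\begin{theorem}\label{thm:threshold}
Let $g\in\cG(\alpha,K)$, $a>0$ and $\nu\in(0,1-\alpha)$, and let $\Lambda=aS$.

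\noindent (i) Let $\tilde g\ne g$ be a bounded probability density with $\int t\,|\tilde g(t)-g(t)|\,dt<\infty$. There are $c,C>0$ and $m_0<1$ such that, for all $m\in[m_0,1)$ and $\delta\in[0,1]$, the margins $(\mu,mg)$ and $(\mu,m((1-\delta)g+\delta\tilde g))$ satisfy
\[
c\min\{1,\delta T^{1/2-\nu}\}\le1-\rho^*\le C\delta T^{1/2}.
\]
(ii) There are $c>0$ and $m_0<1$ such that, for all $m\in[m_0,1)$ and $\varepsilon\in[0,1]$, the $\varepsilon$-embedding of two copies of the margin $(\mu,mg)$ satisfies
\[
c\min\{1,\varepsilon T^{\alpha-\nu}\}\le1-\rho_\varepsilon\le\varepsilon T^\alpha .
\]
\end{theorem}

Since $\nu$ is arbitrary, the gap opens at $\delta=T^{-1/2+o(1)}$ and at $\varepsilon=T^{-\alpha+o(1)}$.

\subsection{Examples}

\begin{example}\textbf{A delayed power law.}
Let $g_1(t)=\alpha(1+t)^{-1-\alpha}$, and let $g_2(t)=g_1(t-u)\1_{\{t\ge u\}}$ with $u\in[0,1]$. Both densities belong to $\cG(\alpha,2)$ and have $A=1$. For $u=0$ we have $\rho^*=1$. For every $u>0$, Corollary \ref{cor:gap} gives
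\[
\limsup_{m\uparrow1}\rho^*\le1-\frac{c}{1+a}
\]
in the rough scaling, with $c>0$ depending only on $\alpha$. So $\limsup_{m\uparrow1}\rho^*$ is discontinuous at zero delay.
\end{example}

\begin{example}\textbf{Deterministic joint kernels.}
Consider the processes with deterministic nonnegative kernels $\eta$ and $f$ built in \cite[Section 4]{BJN}. Suppose that the marginals of these kernels are those of $(\mu,mg_1)$ and $(\mu,mg_2)$, where $g_1\ne g_2$. The part of $f$ that produces common events is dominated by each of its two marginals. So only common events excite common events, and
\[
\lambda^c\le\mu+m(g_1\wedge g_2)*d\bar N^c .
\]
By \eqref{eq:corr}, the long-run correlation is at most $(1-m)/(1-m\int g_1\wedge g_2)$, which tends to zero as $m\uparrow1$. This is why we allow a general $\lambda^c$ in Definition \ref{def:structure}.
\end{example}

\section{Multiscale construction and proofs of the main results}\label{sec:constr}

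The heart of the paper is a lower bound on $d^*$ in which the second margin is arbitrary. Until Section \ref{sec:proofs} we assume only that $h_1=mg_1$ with $g_1\in\cG(\alpha,K)$, and we fix $\xi\in(0,1-\alpha)$. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$, $K$ and $\xi$. They may change from line to line.

The function $r=\wh\psi_1$ is continuous and strictly decreasing on $(0,\infty)$. By Lemma \ref{lem:res}, there are $c_*\le1\le C_*$, depending only on $\alpha$ and $K$, such that
\begin{equation}\label{eq:r}
c_*\theta^{-\alpha}\le r(\theta)\le C_*\theta^{-\alpha}\quad\text{for }\theta\in[1/T,1],\qquad \|\psi_1\|_2^2\le C_*S .
\end{equation}
Put $\bar\theta=(c_*/2)^{1/\alpha}$. We assume that $m$ is so close to one that $1/T\le\bar\theta$. Then $r\ge2$ on $[1/T,\bar\theta]$. Define
\[
\Gamma=\Lambda_1+C_*S,\qquad p=\frac{\Lambda_1}{\Gamma},\qquad
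w(\theta)=\frac{|\wh\psi_1(\theta)-\wh\psi_2(\theta)|}{r(\theta)^2}\sqrt{\frac\Gamma\theta}.
\]
The number $w(\theta)$ measures the mismatch of the kernels at the time scale $1/\theta$.

\begin{theorem}\label{thm:lower}
Let $W=\max\{(\theta T)^\xi w(\theta):1/T\le\theta\le\bar\theta\}$. Then
\[
d^*\ge c\,\min\{1,W\}\,\min\{\Lambda_1,S\}.
\]
\end{theorem}

\subsection{Description of the construction}

Fix any Hawkes structure. The process $D$ need not be a semimartingale, so we work with its discounted forecasts over several time scales.

\medskip\noindent
\textbf{Step 1. Long-run averages.} Fix a free ultrafilter on the positive integers. For a measurable process $Y$ with $\sup_t\bE|Y_t|<\infty$, let $\av{Y}$ be the limit of $n^{-1}\int_0^n\bE Y_t\,dt$ along this ultrafilter. This functional is linear and monotone, and it equals $\lim_t\bE Y_t$ whenever that limit exists. In the Poisson embedding, $\av Q=d^*$. From $1\wedge y\ge y-y^2/4$ and \eqref{eq:moments} we get
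\begin{equation}\label{eq:p}
\av{1\wedge(\lambda^1/\Gamma)}\ge3p/4 .
\end{equation}

\medskip\noindent
\textbf{Step 2. Forecasts.} For $\theta\in(0,1]$ set
\[
Z^i_t=\frac1{1-\wh h_i(\theta)}\int_t^\infty e^{-\theta(u-t)}\Big(\mu_i+\int_{(0,t]}h_i(u-s)\,dN^i_s\Big)du .
\]
Then $\sup_t\bE Z^i_t<\infty$. Differentiating between the jumps gives
\[
dZ^i_t=\theta Z^i_t\,dt+\frac{\wh h_i(\theta)\,dN^i_t-\lambda^i_t\,dt}{1-\wh h_i(\theta)}=(\theta Z^i_t-\lambda^i_t)\,dt+\wh\psi_i(\theta)\,dM^i_t .
\]
Put $X^\theta=(Z^1-Z^2)/r(\theta)^2$ and $\zeta=1-\wh\psi_2/\wh\psi_1$. Then
\begin{equation}\label{eq:X}
dX^\theta_t=\Big(\theta X^\theta_t-\frac{D_t}{r(\theta)^2}\Big)dt+\sum_{e\in\{1,2,c\}}v^e(\theta)\,d\bar M^e_t,
\end{equation}
where
\[
v^1=\frac1r,\qquad v^2=-\frac{1-\zeta}r,\qquad v^c=\frac\zeta r .
\]
Since $\theta\le1\le\Gamma$, we have
\begin{equation}\label{eq:vc}
|v^c(\theta)|=w(\theta)\sqrt{\theta/\Gamma}\le w(\theta).
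\end{equation}
Given $\theta_0,\dots,\theta_k$, write $X_j=X^{\theta_j}$, $r_j=r(\theta_j)$ and $v^e_j=v^e(\theta_j)$. Let $X=(X_j)_{j\le k}$ and $v^e=(v^e_j)_{j\le k}$. For $F\in C^1(\bR^{k+1})$ with bounded gradient, put
\[
J_vF(x)=F(x+v)-F(x)-v\cdot\nabla F(x).
\]
In the change of variables formula for $F(X_t)$, the compensated jumps form a true martingale, and $\bE|F(X_t)|$ is bounded in $t$. Therefore
\begin{equation}\label{eq:dynkin}
\av{\sum_{j\le k}\Big(\theta_jX_j-\frac D{r_j^2}\Big)\partial_jF(X)+\sum_e\bar\lambda^eJ_{v^e}F(X)}=0 .
\end{equation}

\medskip\noindent
\textbf{Step 3. Weights.} Let $\ell\ge2$. Consider scales $1/T\le\theta_0<\dots<\theta_n\le\bar\theta$ such that
\begin{equation}\label{eq:scales}
r_j=r_0\ell^{-j},\qquad|\zeta(\theta_j)|\le1/2,\qquad 0\le j\le n .
\end{equation}
With $\chi(u)=(1+u^2)^{-3/2}$, define for $0\le k\le n$
\[
P_k=\prod_{j<k}\chi(\ell X_j),\qquad
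\beta_k=\frac{\av{P_kQ}}{\theta_kr_k^2},\qquad
z_k=\frac{\Lambda_1}{\theta_k}\Big(\ell\sum_{j\le k}|v^c_j|\Big)^2 .
\]
Thus $P_0=1$, and $P_k$ is a smooth indicator that the first $k$ forecasts are small. The number $\beta_k$ is the rate of unshared events at such times, in the units natural to scale $k$. The number $z_k$ is an error caused by the mismatch of the kernels.

\medskip
The plan is as follows. Unshared events push $X_k$ out of a band of width $1/\ell$, so they rarely occur while $X_k$ is in that band. Because $\alpha<1$, this makes $\beta_k$ decay geometrically. On the other hand, the drift $\theta_kX_k$ points away from zero, so time spent outside the band costs unshared events. Hence $\av{P_k-P_{k+1}}$ is controlled by $\beta_k$. If $\av Q$ were small, all the forecasts would be small most of the time. The mismatch of the kernels forbids this at the last scale.

\subsection{Justification of the construction}

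For $\sigma>0$ let $q(x)=q_\sigma(x)=\sqrt{x^2+\sigma^2}$, so that $q''=\sigma^2/q^3$. If $|v|\le\sigma$, then $q(x+v)\le2q(x)$, and so
\begin{equation}\label{eq:q2}
q''(x+v)\ge q''(x)/8 .
\end{equation}
Treating the cases $|x|\ge\sigma$ and $|x|<\sigma$ separately, we find for $y\ge0$ that
\begin{equation}\label{eq:source}
\frac{x^2}{q}+y\,\frac{\sigma^4}{q^3}\ge\frac\sigma4(1\wedge y).
\end{equation}
If $\sigma\le1$, then \eqref{eq:source} remains true with $x^2/(q(1+q))$ in place of $x^2/q$, because $q/(1+q)\ge\sigma/2$.

We begin with a single scale.

\begin{lemma}\label{lem:one}
For every $\theta\in(0,1]$,
\[
\av{|X^\theta|}\le\frac{\av Q}{\theta r(\theta)^2},\qquad
w(\theta)\av{1\wedge(\lambda^c/\Gamma)}\le\frac{64\av Q}{\theta r(\theta)^2}.
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:dynkin} with the convex function $F=q_\sigma$. Since $|q'|\le1$ and $|D|\le Q$,
\[
\theta\av{(X^\theta)^2/q(X^\theta)}+\av{\lambda^cJ_{v^c}q(X^\theta)}\le\av Q/r(\theta)^2 .
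\]
We have $x^2/q\ge|x|-\sigma$, so letting $\sigma\downarrow0$ proves the first claim. For the second we may assume $w(\theta)>0$, and we take $\sigma=w(\theta)$. By \eqref{eq:vc} and \eqref{eq:q2}, $J_{v^c}q\ge\theta\sigma^4/(16\Gamma q^3)$. Now apply \eqref{eq:source}.
\end{proof}

The following localized version is the key estimate. Its constant does not depend on the number of scales or on their ratio.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:scales}. Let $0\le k\le n$, $\sigma\in(0,1]$ and $R\ge1$, and write $q=q_\sigma(X_k)$. Then, with an absolute constant $C$,
\begin{equation}\label{eq:key}
\av{\frac{P_kX_k^2}{q(1+q)}\1_{\{|X_k|\le R\}}}+\sum_{e:\,|v^e_k|\le\sigma}\frac{(v^e_k)^2}{\theta_k}\av{P_k\bar\lambda^e\frac{\sigma^2}{q^3}}\le C\log(2R)\,(\beta_k+z_k).
\end{equation}
\end{lemma}

\begin{proof}
All constants in this proof are absolute. For $y\ge0$ let $f(y)=\log(1+R+y)-\log(1+y)$. Then
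\[
0\le f\le\log(2R),\qquad-f'(y)=\frac{R}{(1+y)(1+R+y)}\in(0,1],\qquad0\le f''\le1 .
\]
In particular $-f'(y)\ge-f'(0)-y\ge\frac12-y$. Put $\varphi=f\circ q_\sigma$. We have $|\varphi'|\le1$, and, since $q_\sigma q_\sigma''\le1$,
\begin{equation}\label{eq:phi2}
\varphi''=f''(q_\sigma)(q_\sigma')^2+f'(q_\sigma)q_\sigma''\le2-\tfrac12q_\sigma'' .
\end{equation}
If $|x|\le R$, then $1+R+q_\sigma(x)\le4R$. Hence
\begin{equation}\label{eq:phi1}
-x\varphi'(x)\ge\frac{x^2}{4q_\sigma(x)(1+q_\sigma(x))}\1_{\{|x|\le R\}} .
\end{equation}
We apply \eqref{eq:dynkin} to
\[
F(x)=P(x)\varphi(x_k),\qquad P(x)=\prod_{j<k}\chi(\ell x_j),
\]
and bound the three kinds of terms from above. We use $|\chi'|\le\frac32\chi$ and $|\chi''|\le3\chi$.

\emph{The outward drift.} For $j<k$ we have $x_j\partial_jF\le0$, because $\varphi\ge0$ and $u\chi'(u)\le0$. Thus
\[
\sum_{j\le k}\theta_jx_j\partial_jF\le\theta_kP(x)\,x_k\varphi'(x_k),
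\]
and \eqref{eq:phi1} applies to the right side.

\emph{The drift due to $D$.} By \eqref{eq:scales}, $\ell\sum_{j<k}r_j^{-2}\le r_k^{-2}$. Hence
\[
|D|\sum_{j\le k}\frac{|\partial_jF|}{r_j^2}\le C\log(2R)\frac{P(x)\,Q}{r_k^2}.
\]

\emph{The jumps.} For $v\in\bR^{k+1}$ put $|v|_*=\ell\sum_{j<k}|v_j|+|v_k|$. By \eqref{eq:scales}, $|v^e_j|\le3/(2r_j)$ for every $e$, and $\ell\sum_{j<k}r_j^{-1}\le2/r_k$. Therefore
\begin{equation}\label{eq:vstar}
|v^e|_*\le\frac9{2r_k}\le\frac94 .
\end{equation}
Let $v=v^e$ and $\pi(u)=P(x+uv)$ for $u\in[0,1]$. Then $|\pi'|\le\frac32|v|_*\pi$ and $|\pi''|\le3|v|_*^2\pi$. By \eqref{eq:vstar}, the ratio $\pi(u)/\pi(0)$ lies between two positive absolute constants. Using \eqref{eq:phi2}, we obtain
\begin{align*}
\frac{d^2}{du^2}F(x+uv)&=\pi''\varphi+2\pi'\varphi'v_k+\pi\varphi''v_k^2\\
&\le C\log(2R)|v|_*^2P(x)-c\,v_k^2P(x)\,q_\sigma''(x_k+uv_k).
\end{align*}
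Taylor's formula and \eqref{eq:q2} now give
\[
J_vF(x)\le C\log(2R)|v|_*^2P(x)-c\,v_k^2P(x)\,q_\sigma''(x_k)\1_{\{|v_k|\le\sigma\}} .
\]
For the positive terms, \eqref{eq:vstar} gives $\sum_{e=1,2}|v^e|_*^2\av{P_k\bar\lambda^e}\le C\theta_k\beta_k$. Also $|v^c|_*^2\av{P_k\lambda^c}\le\theta_kz_k$, since $\av{\lambda^c}\le\Lambda_1$.

Insert the three bounds in \eqref{eq:dynkin}, move the negative terms to the other side, and divide by $\theta_k$. This proves \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:rec}
Assume \eqref{eq:scales}, and put $R_k=(2\ell^2)^k$. For $0\le k\le n$,
\begin{equation}\label{eq:tail}
\av{\1_{\{|X_k|>R_k\}}}\le2^{-k}\beta_0 .
\end{equation}
There is an absolute constant $C_0\ge1$ such that, for $0\le k<n$,
\begin{align}
\theta_{k+1}r_{k+1}\beta_{k+1}&\le C_0\,\theta_kr_k(\beta_k+z_k),\label{eq:rec1}\\
\av{P_k-P_{k+1}}&\le C_0\,\ell\log(2R_k)(\beta_k+z_k)+2^{-k}\beta_0 .\label{eq:rec2}
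\end{align}
\end{lemma}

\begin{proof}
Lemma \ref{lem:one} gives $\av{|X_k|}\le\av Q/(\theta_kr_k^2)\le\ell^{2k}\beta_0$, and \eqref{eq:tail} follows.

Let $k<n$ and take $\sigma=1/\ell$ in Lemma \ref{lem:key}. Then $q_\sigma''(x)=\ell\chi(\ell x)$. For $e=1,2$ we have
\[
\frac1{2r_k}\le|v^e_k|\le\frac3{2r_k}=\frac{3\sigma}{2r_{k+1}}\le\sigma .
\]
So the sum on the left of \eqref{eq:key} is at least
\[
\frac{\ell\av{P_{k+1}Q}}{4\theta_kr_k^2}=\frac{\theta_{k+1}r_{k+1}\beta_{k+1}}{4\theta_kr_k}.
\]
Taking $R=1$ proves \eqref{eq:rec1}. Next, $1-y^{3/2}\le\frac32(1-y)$ for $y\in[0,1]$, so
\[
1-\chi(\ell x)\le\frac{3x^2}{2q_\sigma^2}\le\frac{3\ell x^2}{q_\sigma(1+q_\sigma)} .
\]
Since $P_k-P_{k+1}=P_k(1-\chi(\ell X_k))$, we get \eqref{eq:rec2} from \eqref{eq:tail} and the first term of \eqref{eq:key} with $R=R_k$.
\end{proof}

We now choose the scales and iterate. Inequality \eqref{eq:rec1} is useful because $\theta r(\theta)$ grows like $\theta^{1-\alpha}$. For a kernel with a finite mean this product is of constant order in the corresponding range of scales, and the iteration gains nothing.

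\begin{proposition}\label{prop:multi}
There is $\tau_0\in(0,1]$, depending only on $\alpha$, $K$ and $\xi$, with the following property. Let $\tau\in[0,\tau_0]$ and $\theta_*\in[1/T,\bar\theta]$, and suppose that
\[
w(\theta)\le\tau(\theta T)^{-\xi}\qquad\text{for all }\theta\in[1/T,\theta_*].
\]
Put $\cE=\av Q/S+p\tau^2$. Then there is a process $P$ with values in $[0,1]$ such that
\begin{align}
\av{1-P}&\le C\cE,\label{eq:a}\\
\av{PQ}&\le C\theta_*r(\theta_*)^2(\theta_*T)^{-\xi}\cE,\label{eq:b}\\
w(\theta_*)\av{P\,\big(1\wedge(\lambda^c/\Gamma)\big)}&\le C(\theta_*T)^{-\xi}\cE.\label{eq:c}
\end{align}
\end{proposition}

\begin{proof}
Let $\gamma=\xi/\alpha$. Since $1/2<\alpha<1$, we have $0<\gamma<1/\alpha-1<1/(2\alpha)$. Fix $\ell\ge2$, depending only on $\alpha$ and $\xi$, so large that
\begin{equation}\label{eq:ell}
\ell^\gamma\ge2,\qquad\ell^{1/(2\alpha)-\gamma}\ge2,\qquad C_0\ell^{1-1/\alpha}\le(2\ell^\gamma)^{-1}.
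\end{equation}
Let $n\ge0$ be the largest integer with $\ell^nr(\theta_*)\le r(1/T)$. Define $\theta_j\in[1/T,\theta_*]$ by $r(\theta_j)=\ell^{n-j}r(\theta_*)$, so that $\theta_n=\theta_*$. By \eqref{eq:r},
\begin{equation}\label{eq:ratio}
1\le\theta_0T\le C,\qquad c\,\ell^{(k-j)/\alpha}\le\theta_k/\theta_j\le C\ell^{(k-j)/\alpha},\qquad\beta_0\le C\av Q/S .
\end{equation}
In particular,
\[
w(\theta_j)\le C\tau\ell^{-\gamma j},\qquad\ell^{-\gamma n}\le C(\theta_*T)^{-\xi}.
\]
Moreover $\theta_jr_j^2\le C\theta_j^{1-2\alpha}\le CS\le C\Gamma$. Hence $|\zeta(\theta_j)|=w(\theta_j)(\theta_jr_j^2/\Gamma)^{1/2}\le C\tau$, and \eqref{eq:scales} holds if $\tau_0$ is small enough.

By \eqref{eq:vc}, \eqref{eq:ell} and \eqref{eq:ratio},
\[
z_k=p\ell^2\Big(\sum_{j\le k}w(\theta_j)\sqrt{\theta_j/\theta_k}\Big)^2\le Cp\tau^2\ell^{-2\gamma k}\le C(2\ell^\gamma)^{-k}\cE .
\]
Iterating \eqref{eq:rec1} gives
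\[
\beta_k\le C_0^k\frac{\theta_0r_0}{\theta_kr_k}\beta_0+\sum_{j<k}C_0^{k-j}\frac{\theta_jr_j}{\theta_kr_k}z_j .
\]
By \eqref{eq:ratio} and \eqref{eq:ell},
\[
C_0^{k-j}\frac{\theta_jr_j}{\theta_kr_k}\le C\big(C_0\ell^{1-1/\alpha}\big)^{k-j}\le C(2\ell^\gamma)^{-(k-j)} .
\]
We conclude that
\begin{equation}\label{eq:decay}
\beta_k+z_k\le C(k+1)2^{-k}\ell^{-\gamma k}\cE,\qquad0\le k\le n .
\end{equation}

Take $P=P_n$. Since $\log(2R_k)\le C(k+1)$, summing \eqref{eq:rec2} over $k<n$ proves \eqref{eq:a}. The case $k=n$ of \eqref{eq:decay} proves \eqref{eq:b}.

For \eqref{eq:c} we may assume that $\sigma:=w(\theta_*)>0$. Note that $\sigma\le(\theta_*T)^{-\xi}\le1$. By \eqref{eq:vc}, $|v^c_n|\le\sigma$ and $(v^c_n)^2/\theta_n=\sigma^2/\Gamma$. Use Lemma \ref{lem:key} with $k=n$ and $R=R_n$, keeping the first term and the term $e=c$. On $\{|X_n|\le R_n\}$ apply the version of \eqref{eq:source} for $\sigma\le1$, and on the complement apply \eqref{eq:tail}. This yields
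\[
\sigma\av{P_n\big(1\wedge(\lambda^c/\Gamma)\big)}\le C(n+1)(\beta_n+z_n)+\sigma\beta_0\le C(\theta_*T)^{-\xi}\cE .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We work in the Poisson embedding, where $\av Q=d^*$. We may assume $W>0$. Let $\tau=\min\{\tau_1,W\}$, where $\tau_1\in(0,\tau_0]$ is chosen below. By continuity, there is a smallest $\theta_*\in[1/T,\bar\theta]$ with $(\theta_*T)^\xi w(\theta_*)\ge\tau$. We claim that
\begin{equation}\label{eq:claim}
\av{1\wedge(\lambda^c/\Gamma)}\le C_1\Big(\frac{\av Q}{\tau S}+p\tau\Big),
\end{equation}
where $C_1$ does not depend on $\tau_1$. If $\theta_*=1/T$, this follows from Lemma \ref{lem:one} and \eqref{eq:r}. Otherwise $w(\theta_*)=\tau(\theta_*T)^{-\xi}$, and Proposition \ref{prop:multi} applies. Then \eqref{eq:a} and \eqref{eq:c} bound the left side of \eqref{eq:claim} by $C\cE+C\cE/\tau$, which proves the claim.

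On the other hand, $\lambda^c\ge\lambda^1-Q$ and $\Gamma\ge S$. By \eqref{eq:p}, the left side of \eqref{eq:claim} is at least $3p/4-\av Q/S$. Choose $\tau_1$ so that $C_1\tau_1\le1/4$. Then $\av Q\ge c\tau pS$. Finally, $pS=\Lambda_1S/(\Lambda_1+C_*S)\ge c\min\{\Lambda_1,S\}$.
\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}

From now on $\mu_1=\mu_2=\mu$ and $h_i=mg_i$, where $g_2$ is a bounded probability density. Then
\begin{equation}\label{eq:diff}
\wh\psi_1-\wh\psi_2=\frac{m(\wh g_1-\wh g_2)}{(1-m\wh g_1)(1-m\wh g_2)} .
\end{equation}
Fix $\theta^\circ\in(0,\bar\theta]$. If $T\ge1/\theta^\circ$, then \eqref{eq:r}, \eqref{eq:diff} and $\Gamma\ge S$ show that
\begin{equation}\label{eq:W}
W\ge c(\theta^\circ)\,|\wh g_1(\theta^\circ)-\wh g_2(\theta^\circ)|\,T^{\xi+\alpha-1/2},
\end{equation}
where $c(\theta^\circ)>0$ depends only on $\alpha,K,\xi$ and $\theta^\circ$. The Laplace transforms of two distinct densities are analytic and distinct, so they differ at some $\theta^\circ\in(0,\bar\theta]$.

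\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\xi=(1-\alpha)/2$ and put $B=\sqrt\Lambda\,\|\psi_1-\psi_2\|_2$. To prove \eqref{eq:main} we must show that $d^*$ is comparable to $\min\{\Lambda,S+B\}$.

\emph{Upper bound.} Work in the Poisson embedding and put $u_j=\limsup_t\|D_t\|_{L^j}$. We have $\bE|D_t|\to d^*=u_1$, $u_2<\infty$ and $\bE D_t\to0$. By \eqref{eq:rep}, $D_t-\bE D_t$ is almost surely the terminal value of a martingale on $[0,t]$ with predictable variation
\[
I_t=\int_0^t\Big[(\psi_1-\psi_2)^2(t-s)\,\lambda^c_s+\psi_1^2(t-s)\,\bar\lambda^1_s+\psi_2^2(t-s)\,\bar\lambda^2_s\Big]ds .
\]
Here $\bar\lambda^i\le|D|$. By Minkowski's inequality, dominated convergence and Lemma \ref{lem:res}(iii),
\begin{equation}\label{eq:I}
\limsup_{t\to\infty}\|I_t\|_{L^j}\le\|\psi_1-\psi_2\|_2^2\,\sup_s\|\lambda^1_s\|_{L^j}+CSu_j,\qquad j=1,2 .
\end{equation}
The case $j=1$ gives $u_2^2\le B^2+CSu_2$. Hence $d^*\le u_2\le B+CS$. Also $d^*\le2\Lambda$.

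\emph{Lower bound when $B\le S$.} By \eqref{eq:W}, we have $W\ge1$ for all $m\ge m_0$, where $m_0$ does not depend on $\mu$. Theorem \ref{thm:lower} gives $d^*\ge c\min\{\Lambda,S\}$, which is enough.

\emph{Lower bound when $B>S$.} Since $B^2\le C\Lambda S$, we now have $S\le C\Lambda$. So $\|\lambda^1_s\|_{L^2}\le C\Lambda$ by \eqref{eq:moments}. Also $u_2\le CB$, and \eqref{eq:I} gives $\limsup_t\|I_t\|_{L^2}\le CB^2$. The jumps of the martingale are at most $C\sqrt S$ in absolute value, by Lemma \ref{lem:res}(iii). Therefore the difference between its quadratic variation and $I_t$ has second moment at most $CS\,\bE I_t$. The Burkholder--Davis--Gundy inequality and $1\le S<B$ yield
\[
u_4^4\le C\limsup_{t\to\infty}\big(\bE I_t^2+S\,\bE I_t\big)\le CB^4 .
\]
On the other hand,
\[
\bE I_t=\int_0^t\Big[\psi_1^2(t-s)\bE\lambda^1_s+\psi_2^2(t-s)\bE\lambda^2_s-2(\psi_1\psi_2)(t-s)\bE\lambda^c_s\Big]ds .
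\]
Since $\bE\lambda^c_s\le\Lambda$, it follows that $\liminf_t\bE D_t^2\ge B^2$. H\"older's inequality gives $\|D_t\|_{L^1}\ge\|D_t\|_{L^2}^3/\|D_t\|_{L^4}^2$, so $d^*\ge cB$. This completes the proof of \eqref{eq:main}.

\emph{Finite horizons.} By \eqref{eq:cov} and Proposition \ref{prop:opt}, every structure satisfies
\[
\Cov(N^1_t,N^2_t)\le\rho^*\Lambda t/(1-m)^2 .
\]
Lemma \ref{lem:res}(iv) says that $1-C(T/s)^\alpha\le(1-m)(1+\Psi_i(s))\le1$. Hence
\[
\Var N^i_t=\mu\int_0^t(1+\Psi_i(t-s))^2(1+\Psi_i(s))\,ds\ge\frac{\Lambda t}{(1-m)^2}\big(1-C(T/t)^\alpha\big).
\]
This proves \eqref{eq:finite} when $C(T/t)^\alpha\le1/2$. In the other case \eqref{eq:finite} is trivial after doubling the constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
It suffices to show that $\|\psi_1-\psi_2\|_2^2=o(S)$. Let $H_i(t)=\int_t^\infty g_i$. For $\omega>0$, integration by parts gives
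\[
\omega^{-\alpha}\big(1-\wh g_i(\mathrm i\omega)\big)=\mathrm i\int_0^\infty e^{-\mathrm iu}\,\omega^{-\alpha}H_i(u/\omega)\,du .
\]
Since $H_i$ decreases to zero, the part of this improper integral over $[R,\infty)$ is $O(R^{-\alpha})$, uniformly in $\omega$. On $[0,R]$ we use dominated convergence. So the limit as $\omega\downarrow0$ exists and depends only on $\alpha$ and $A$. Thus $|\wh g_1(\mathrm i\omega)-\wh g_2(\mathrm i\omega)|=o(|\omega|^\alpha)$.

Given $\delta>0$, choose $\omega_0\in(0,1]$ so that this difference is at most $\delta|\omega|^\alpha$ for $|\omega|\le\omega_0$. By \eqref{eq:diff}, Plancherel's theorem and Lemma \ref{lem:res}(ii),
\[
\|\psi_1-\psi_2\|_2^2\le C\delta^2\int_0^\infty\frac{d\omega}{(T^{-\alpha}+\omega^\alpha)^2}+C\omega_0^{-4\alpha}\le C\delta^2S+C\omega_0^{-4\alpha}.
\]
Divide by $S$, let $m\uparrow1$, and then let $\delta\downarrow0$.
\end{proof}

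\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Take $\xi=1-\alpha-\nu$. In this proof the constants may also depend on $g$, $\tilde g$ and $a$.

(i) Choose $\theta^\circ\in(0,\bar\theta]$ at which the Laplace transforms of $g$ and $\tilde g$ differ. Then \eqref{eq:W} gives $W\ge c\delta T^{1/2-\nu}$, and the lower bound follows from Theorem \ref{thm:lower}.

For the upper bound, work in the Poisson embedding and write
\[
D=m\delta\,(g-\tilde g)*dN^1+h_2*d(N^1-N^2).
\]
The absolute value of the last term has expectation at most $h_2*\bE|D|$, which tends to $md^*$. The Fourier transform of $g-\tilde g$ is $O(|\omega|)$ and is square integrable. So \eqref{eq:filter} and Lemma \ref{lem:res}(ii) give $d^*\le C\delta\sqrt\Lambda+md^*$. Hence $1-\rho^*\le C\delta T^\alpha/\sqrt\Lambda\le C\delta T^{1/2}$.

(ii) In the $\varepsilon$-embedding we have $\av Q=2\Lambda(1-\rho_\varepsilon)$ and
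\begin{equation}\label{eq:Qeps}
\varepsilon\lambda^1\le Q\le|D|+2\varepsilon\lambda^1 .
\end{equation}
The margins are equal, so $\bE|D|\le h_1*\bE Q$. Thus $\av Q\le m\av Q+2\varepsilon\Lambda$, which is the upper bound.

For the lower bound let $\varepsilon>0$. Since $w\equiv0$, Proposition \ref{prop:multi} applies with $\tau=0$ and $\theta_*=\bar\theta$. By \eqref{eq:p}, \eqref{eq:Qeps}, \eqref{eq:a} and \eqref{eq:b},
\[
\frac{3p}4\le\av{1-P}+\frac{\av{PQ}}{\varepsilon\Gamma}\le C\,\frac{\av Q}S\Big(1+\frac1{\varepsilon ST^\xi}\Big).
\]
Here $p=a/(a+C_*)$ and $ST^\xi=T^{\alpha-\nu}$, so the claim follows.
\end{proof}

\section{Kernels with a finite mean}\label{sec:markov}

We now turn to the regime of \cite{JR15}, in which the limiting intensity is a Markov process. The intensity again fluctuates on the scale of its mean. Nevertheless, neither the gap of Corollary \ref{cor:gap} nor the sensitivity of Theorem \ref{thm:threshold}(ii) occurs.

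\begin{theorem}\label{thm:light}
Fix $\mu>0$, and let $g_1,g_2$ be bounded probability densities on $[0,\infty)$ with the same finite mean $b$. For the margins $(\mu,mg_1)$ and $(\mu,mg_2)$, we have $\rho_\varepsilon\to1$ whenever $m\uparrow1$ and $\varepsilon\to0$, at any relative speed. In particular, $\rho^*\to1$ as $m\uparrow1$.
\end{theorem}

\begin{proof}
Work in the $\varepsilon$-embedding. Let $H_i(t)=\int_t^\infty g_i$ and
\[
X_t=\frac mb\Big(\int_{(0,t]}H_1(t-s)\,dN^1_s-\int_{(0,t]}H_2(t-s)\,dN^2_s\Big).
\]
Then $\sup_t\bE|X_t|<\infty$, and
\begin{equation}\label{eq:Xlight}
dX_t=-\frac{1-m}bD_t\,dt+\frac mb\,d(\bar M^1_t-\bar M^2_t).
\end{equation}
Outside the event times, $G:=X-D$ equals $m(f_1*dN^1-f_2*dN^2)$, where $f_i=H_i/b-g_i$. The function $f_i$ is bounded and integrable, and $\int f_i=0$.

The real part of $1-\wh g_i(\mathrm i\omega)$ is nonnegative. Its modulus is asymptotic to $b|\omega|$ at zero, and is bounded away from zero outside any neighbourhood of zero. So, for $m\ge1/2$,
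\[
|1-m\wh g_i(\mathrm i\omega)|\ge\max\big\{1-m,\ m|1-\wh g_i(\mathrm i\omega)|\big\}\ge c\,\big(1-m+1\wedge|\omega|\big),
\]
with $c>0$ depending on $g_i$. The Fourier transform of $f_i$ is square integrable and continuous, and it vanishes at zero. The integral in \eqref{eq:filter} is therefore $o(1/(1-m))=o(\Lambda)$. Thus $\av{|G|}=o(\Lambda)$, uniformly in $\varepsilon$.

We finish with the argument of Yamada and Watanabe \cite{YW}. Fix $\delta\in(0,1)$ and put $y=\delta e^{-1/\delta}\Lambda$. Let $\varphi$ be an even convex function with
\[
\varphi'(x)=\min\{1,\ \delta\log(1+x/y)\},\qquad x\ge0 .
\]
Then $x\varphi'(x)\ge|x|-\delta\Lambda$, and hence $D\varphi'(X)\ge|D|-\delta\Lambda-2|G|$. Also $J_v\varphi(x)\le\delta v^2/(|x|+y)$ for $|v|\le y$. For $m$ close to one we have $y\ge1/b$. Averaging the change of variables formula for \eqref{eq:Xlight}, and using $Q\le|D|+2\varepsilon\lambda^1$, we obtain
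\[
\frac{1-m}b\av{D\varphi'(X)}\le\frac\delta{b^2}\av{\frac Q{|X|+y}}\le\frac\delta{b^2}\Big(1+\frac{\av{|G|}+2\varepsilon\Lambda}y\Big).
\]
Since $(1-m)\Lambda=\mu$, it follows that $\limsup\av Q/\Lambda\le\delta+\delta/(b\mu)$ as $m\uparrow1$ and $\varepsilon\to0$. Now let $\delta\downarrow0$, and recall that $\av Q=2\Lambda(1-\rho_\varepsilon)$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Finance}

Nearly critical heavy-tailed Hawkes processes serve as models of order flow that produce rough volatility \cite{JR16}. Common events were proposed in \cite{BJN} as a model of co-jumps. It is natural to combine the two ideas: fit one Hawkes process to each asset, and then use common events to reach a target correlation between the numbers of orders.

Proposition \ref{prop:opt} shows that this is possible exactly for long-run targets in $[0,\rho^*]$. Under the assumptions of Theorem \ref{thm:main}, the range stops short of one by at least $c\min\{1,S/\Lambda\}$. This cannot be read from the limiting volatility models, which may be identical. A correlation above $\rho^*$ requires that the intensity of at least one flow, in the joint filtration, depend on more than its own past. The same bound applies to each pair in a model of many assets, since Definition \ref{def:structure} allows any filtration.

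\subsection{Simulation}

To compare two Hawkes models, one often simulates them with common random numbers, which amounts to using the Poisson embedding. For margins with equal baselines and equal branching ratios,
\[
\lim_{t\to\infty}\frac{\Var(N^1_t-N^2_t)}{\Var N^1_t+\Var N^2_t}=1-\rho^* .
\]
So $1-\rho^*$ is the factor by which the variance is reduced, relative to independent sampling. By Proposition \ref{prop:opt}, no other Hawkes structure does better. In the setting of Theorem \ref{thm:light} this factor tends to zero near criticality. In the setting of Corollary \ref{cor:gap} it stays of order $1/(1+a)$, however similar the two kernels are.

\section{Appendix}

\begin{lemma}\label{lem:res}
Let $g\in\cG(\alpha,K)$ and $m\in[1/2,1)$, and let $\psi$ be the resolvent of $mg$. With positive constants that depend only on $\alpha$ and $K$:
\begin{enumerate}
\item[(i)] $c\theta^{-\alpha}\le\wh\psi(\theta)\le C\theta^{-\alpha}$ for $\theta\in[1/T,1]$;
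\item[(ii)] $|1-m\wh g(\mathrm i\omega)|\ge c\,(T^{-\alpha}+1\wedge|\omega|^\alpha)$ for $\omega\in\bR$;
\item[(iii)] $\|\psi\|_2^2+\|\psi\|_\infty^2\le CS$;
\item[(iv)] $(1-m)\int_t^\infty\psi\le C(T/t)^\alpha$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(t)=\int_t^\infty g$ and $R=(2K)^{1/\alpha}$. At least half of the mass of $g$ lies in $[0,R]$.

(i) We have $1-\wh g(\theta)=\theta\int_0^\infty e^{-\theta t}H(t)\,dt$. This is at most $C\theta^\alpha$ for all $\theta>0$, and at least $c\theta^\alpha$ for $\theta\le1$. Also $\wh g(\theta)\ge e^{-R}/2$ for $\theta\le1$. Now use
\[
\wh\psi=\frac{m\wh g}{T^{-\alpha}+m(1-\wh g)} .
\]

(ii) The real part of $1-m\wh g(\mathrm i\omega)$ is $T^{-\alpha}+m\int(1-\cos\omega t)g(t)\,dt$. We may assume $\omega>0$. Choose $u\in(0,1)$ with $K^{-1}(2u)^{-\alpha}\ge K+1$. If $\omega\le u$, then $H(u/\omega)-H(1/\omega)\ge\omega^\alpha$, so the integral is at least $(1-\cos u)\omega^\alpha$.

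Let $\omega>u$. For $v\in(0,1)$, the set of $t\in[0,R]$ for which $\omega t$ is within $v$ of a multiple of $2\pi$ has length at most $v(R+4/u)$. Choose $v$ so that this is at most $1/(4K)$. The rest of $[0,R]$ then carries mass at least $1/4$, so the integral is at least $(1-\cos v)/4$.

(iii) We have $\|g\|_2^2\le K$. By Plancherel's theorem, (ii) and $\alpha>1/2$,
\[
\|\psi\|_2^2\le C\int_0^\infty\frac{d\omega}{(T^{-\alpha}+\omega^\alpha)^2}+C\|g\|_2^2\le CS .
\]
The equation $\psi=mg+mg*\psi$ then gives $\|\psi\|_\infty\le K+\|g\|_2\|\psi\|_2\le C\sqrt S$.

(iv) We have
\[
(1-e^{-1})\int_t^\infty\psi\le\wh\psi(0)-\wh\psi(1/t)\le\frac{1-\wh g(1/t)}{(1-m)^2}\le\frac{Ct^{-\alpha}}{(1-m)^2}.
\]
Multiply by $1-m=T^{-\alpha}$.
\end{proof}

\end{document}
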